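# Beyond the Constraint Gap: Decentralized Optimization over Intersections of Arbitrary Local Convex Sets

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider agents on a gossip network who minimize an average of smooth, strongly convex functions over the intersection of their private closed convex sets. For affine sets, Jha proved that $O(\sqrt{\kappa\chi/\sigma}\log\frac1\varepsilon)$ communication rounds suffice, where $\sigma$ is the constraint gap. We remove the restriction to affine sets. The governing quantity is a *stability gap* $\tau_\star$, which measures how far a single projection onto the intersection moves when the local sets are translated. Using only local gradients and projections, we reach accuracy $\varepsilon$ with $O(\sqrt{\kappa/\tau_\star}\log^2\frac1\varepsilon)$ local calls and $O(\sqrt{\kappa\chi/\tau_\star}\log^2\frac1\varepsilon)$ rounds. The bound is global and dimension-free, and it assumes neither polyhedrality, nor bounded curvature, nor a dual error bound. For affine sets $\tau_\star\ge\sigma$, and a final phase recovers Jha's bound. For curved sets the second logarithm is necessary: span methods need $\Omega(\tau^{-1/2}\log^2\frac1\varepsilon/\log\frac1\tau)$ local calls on instances with $\tau_\star\ge\tau$, even when $\kappa=\chi=1$ and $\sigma\ge\frac14$. Under Hölder stability with exponent $\vartheta<1$, the complexity is $\varepsilon^{1-1/\vartheta}$ up to one logarithm.

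**Keywords** Decentralized optimization · Calmness · Linear regularity · Method of multipliers · Oracle complexity

**Mathematics Subject Classification** 90C25 · 90C31 · 90C60 · 65K05

## 1 Introduction

Consider $n$ agents at the vertices of a connected graph. Agent $i$ alone has access to a $\mu$-strongly convex, $L$-smooth function $f_i$ and to a closed convex set $X_i\subseteq\mathbb R^d$. By exchanging vectors along edges, the agents must approximate the solution $x^\star$ of

$$\min_x\ f(x):=\frac1n\sum_{i=1}^nf_i(x)\qquad\text{subject to}\qquad x\in X:=\bigcap_{i=1}^nX_i.\tag{P}$$

We write $\kappa=L/\mu$, and $\chi$ for the condition number of the gossip matrix.

### 1.1 The obstruction

Jha [10] analyses (P) through the *constraint gap*

$$\sigma=\sigma(X_1,\dots,X_n):=\inf_{x\notin X}\frac{\frac1n\sum_i\operatorname{dist}^2(x,X_i)}{\operatorname{dist}^2(x,X)},$$

with $\sigma=1$ if $X=\mathbb R^d$. The main theorem there [10, Thm. 6.2] solves (P) with $O(\sqrt{\kappa/\sigma}\log\frac1\varepsilon)$ exact local constrained minimizations and $O(\sqrt{\kappa\chi/\sigma}\log\frac1\varepsilon)$ rounds, provided every $X_i$ is affine. Other sets are left as Open Problem 6.7, and the gradient–projection oracle is left open in Remark 6.6.

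The proof rests on strong convexity of the dual function on a subspace, which is lost for general sets. The usual substitute is an error bound for the dual or for the optimality system. Such a bound depends on curvature or on distances to inactive faces, and it can fail altogether. Linear regularity does not repair this: we show that a power of $1/\varepsilon$ local calls can be necessary with $\sigma\ge\frac14$ (Corollary 6.2). A general theorem therefore needs a different parameter and a method that does not rely on convergence of the multipliers.

### 1.2 The stability gap

For $b=(b_1,\dots,b_n)$ let $X(b):=\bigcap_i(X_i+b_i)$. The point $g^\star:=x^\star-\nabla f(x^\star)/\mu$ satisfies $P_Xg^\star=x^\star$. Let $\tau_\star\in[0,1]$ be the largest constant such that

$$\tau_\star\,\|P_{X(b)}g^\star-P_Xg^\star\|^2\le\frac1n\sum_i\|b_i\|^2\qquad\text{whenever }X(b)\neq\emptyset.\tag{1.1}$$

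Positivity of $\tau_\star$ is a calmness property of one projection, and it involves no multipliers. If (1.1) is instead imposed on all pairs $(g,b)$ with $g\in X(b)$, the best constant is exactly $\sigma$. Thus $\sigma$ measures the sensitivity of feasibility, and $\tau_\star$ that of optimality.

### 1.3 Contributions

1. **Complexity for arbitrary closed convex sets** (Theorem 5.2). Let $R_0$ bound the initial distance to $x^\star$, and let $\Gamma$ bound the gradients within that distance. Distance $\varepsilon$ is reached with
$$O\Big(\sqrt{\kappa/\tau_\star}\,\log\frac{R_0}\varepsilon\,\log\frac{\Gamma}{\mu\varepsilon}\Big)$$
gradients and projections per agent, and $O(\sqrt\chi)$ times as many rounds. A scale-dependent version covers $\tau_\star=0$.
2. **An energy inequality free of multipliers** (Theorem 4.2). We run the method of multipliers with a fixed anchor and a geometrically *decreasing* penalty. The disagreement between agents is then bounded by the distance to the anchor, however far the multipliers travel.
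3. **Lower bounds** (Section 6). For span methods, the product $\tau_\star^{-1/2}\log^2\frac1\varepsilon$ in the number of local calls is optimal up to a factor $\log\frac1{\tau_\star}$. The factor $\sqrt{\kappa\chi/\tau_\star}$ in the number of rounds and the Hölder exponent $1-1/\vartheta$ are also optimal.
4. **A linear final phase** (Section 5.3). Under a local dual error bound, the squared logarithm becomes an additive term independent of $\varepsilon$. This recovers the affine theorem of [10] with the gradient–projection oracle. It also gives the rates sought in Open Problem 6.7 for polyhedra, and for smooth inequalities with a Slater point and a bounded feasible set.

### 1.4 What is and is not new

To our knowledge, Theorem 5.2 is the first dimension-free polylogarithmic bound for (P) that assumes only stability of the primal solution. Table 1 lists the closest results.

| | local sets | hypothesis | rounds |
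|---|---|---|---|
| Jha [10] | affine | — | $\sqrt{\kappa\chi/\sigma}\log\frac1\varepsilon$ |
| Yarmoshik et al. [23] | affine | matrix oracle | $\sqrt{\kappa\hat\kappa_{C^\top}\chi}\log\frac1\varepsilon$ |
| Pang [15] | convex | local intersection property | asymptotically linear |
| Latafat et al. [13] | convex | primal–dual subregularity | linear |
| Chen et al. [5] | convex | partial smoothness | linear after identification |
| this paper | convex | (1.1) | $\sqrt{\kappa\chi/\tau_\star}\log^2\frac1\varepsilon$ |

**Table 1** Comparison with earlier work; $\hat\kappa_{C^\top}$ is a condition number of the constraint matrices.

Alghunaim et al. [1] exclude global linear rates for general agent-specific nonsmooth terms. Wang and Pong [22] obtain rates for Dykstra-type methods from dual error bounds. For linear programming, Cole et al. [6] obtain a polylogarithmic first-order bound governed by the constraint matrix. Their method fixes variables and is specific to polyhedra.

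Several of our tools are standard:

- the proximal method of multipliers [18] and relative error criteria [20];
- Chebyshev gossip [19];
- recursive regularization [2, 12], on which Lemma 5.1 is based;
- Lipschitz stability of polyhedral projections [24], and its quantification by angles between faces [8, 14];
- calmness of smooth programs [17].

The proof of Theorem 6.1 uses Walsh's maximum principle argument for rational functions with prescribed poles [21]. Products of two logarithms are familiar from Zolotarev numbers and ADI iterations [4]. Theorem 6.3 adapts the chain constructions of [19, 23] to the oracle of [10], for which a multiplicative lower bound is listed as open in [10, §8].

### 1.5 Notation

$P_C$, $N_C$ and $\iota_C$ denote the projection, normal cone and indicator of $C$, and $C^0$ is the direction space of its affine hull. Faces are nonempty. For subspaces $U,V$, let $s(U,V)\in(0,1]$ be the sine of their Friedrichs angle. It satisfies $\operatorname{dist}(v,U)\ge s(U,V)\|v\|$ for $v\in V\ominus(U\cap V)$, and $s(U^\perp,V^\perp)=s(U,V)$ [7, Thm. 16]. Unless stated otherwise, $O(\cdot)$ and $\Omega(\cdot)$ hide absolute constants.

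## 2 Setting

The following assumptions hold throughout.

**Assumption 2.1 (Data)** The $f_i:\mathbb R^d\to\mathbb R$ are $\mu$-strongly convex and $L$-smooth. The $X_i$ are closed and convex, and $X\ne\emptyset$.

**Assumption 2.2 (Network)** One round applies a symmetric matrix $W\succeq0$ supported on the graph, with kernel $\operatorname{span}\{\mathbf 1\}$. We put $\chi=\lambda_{\max}(W)/\lambda^+_{\min}(W)$.

*Product space.* Equip $\mathcal H=(\mathbb R^d)^n$ with $\langle x,y\rangle=\frac1n\sum_i\langle x_i,y_i\rangle$, and identify $\mathbb R^d$ isometrically with the consensus subspace $\mathcal C$. Write $\bar x=P_{\mathcal C}x$ and

$$F(x)=\tfrac1n\sum\nolimits_if_i(x_i),\qquad\mathcal X=X_1\times\dots\times X_n,\qquad G=F+\iota_{\mathcal X}.$$

For $z=x-x^\star$ and $D=\nabla F(x)-\nabla F(x^\star)$, strong convexity and cocoercivity give

$$\mu\|z\|^2\le\langle D,z\rangle,\qquad\|D\|^2\le L\langle D,z\rangle.\tag{2.1}$$

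*Accelerated gossip.* By [10, Lem. 6.1], which follows [19], a rescaled polynomial in $W$ of degree $\lceil\sqrt\chi\rceil$ defines an operator $M$ on $\mathcal H$ with $P_{\mathcal C^\perp}\preceq M\preceq2P_{\mathcal C^\perp}$. We measure disagreement by

$$|x|:=\langle x,Mx\rangle^{1/2}\ \ge\ \|x-\bar x\|.$$

A *step* consists of at most one gradient and one projection per agent, and one application of $M$. It costs at most $\lceil\sqrt\chi\rceil$ rounds.

*Accelerated projected gradient.* Let $\varphi$ be convex and $\Lambda$-smooth, and let $\hat x$ be any minimizer of $\varphi$ on $\mathcal X$. From any $a\in\mathcal H$, $N\ge1$ iterations of FISTA return $x\in\mathcal X$ with

$$\varphi(x)-\varphi(\hat x)\le\frac{2\Lambda\|a-\hat x\|^2}{(N+1)^2},\qquad\|x-\hat x\|\le\|a-\hat x\|.\tag{2.2}$$

The first bound is [3, Thm. 4.4]. Its proof keeps the auxiliary points $t_kx_k-(t_k-1)x_{k-1}$ within distance $\|a-\hat x\|$ of $\hat x$. The iterates are convex combinations of these points, which gives the second bound.

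## 3 The stability gap

**Definition 3.1 (Stability gap)** For $g\in\mathbb R^d$ and $b\in\mathcal H$ with $X(b)\ne\emptyset$, put $\Delta_g(b)=\|P_{X(b)}g-P_Xg\|$. For $r\ge0$, let $\tau(g,r)$ be the largest $t\in[0,1]$ such that $t\Delta_g(b)^2\le\|b\|^2$ whenever $\Delta_g(b)>r$. Set

$$\tau(g)=\tau(g,0),\qquad\tau_\star(r)=\tau(g^\star,r),\qquad\tau_\star=\tau_\star(0).$$

### 3.1 Two perturbation lemmas

**Lemma 3.2** *Let $C,C'$ be nonempty closed convex sets at Hausdorff distance at most $\delta$, and let $x=P_Cg$, $w=P_{C'}g$. Let $\rho\ge0$ be such that $N_C(x)$ contains the closed ball of radius $\rho$ about $g-x$ (this always holds for $\rho=0$). Then*

$$\|w-x\|^2+\rho\|w-x\|\le\delta\,(2\|g-x\|+\rho+\delta).$$

*Proof* Write $\|w-x\|^2=\langle g-x,w-x\rangle+\langle g-w,x-w\rangle$. Since $\langle g-x,P_Cw-x\rangle\le-\rho\|P_Cw-x\|$ and $\|w-P_Cw\|\le\delta$, the first term is at most $-\rho\|w-x\|+\delta(\rho+\|g-x\|)$. Comparing $x$ with $P_{C'}x$ bounds the second by $\delta\|g-w\|\le\delta(\|g-x\|+\delta)$. □

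**Lemma 3.3** *Let $Q$ be a polyhedron, $V$ a subspace and $h$ a vector. Suppose that $Q_t=(Q+th)\cap V$ is nonempty for $t=0,1$. Then, for every $g$,*

$$\|P_{Q_1}g-P_{Q_0}g\|\le\|h\|\big/\min\{s(E^0,V):E\text{ a face of }Q\}.$$

*Proof* By convexity $Q_t\neq\emptyset$ on $[0,1]$. By Hoffman's bound [9] and Lemma 3.2, $z(t)=P_{Q_t}g$ is continuous. For a face $E$ let $I_E=\{t:z(t)-th\in\operatorname{ri}E\}$.

If $t\in I_E$, then $z(t)$ can move within $Q_t$ in every direction of $E^0\cap V$, so $g-z(t)\perp E^0\cap V$. For $t,t'\in I_E$ we therefore have

$$z(t)-z(t')\in V\ominus(E^0\cap V),\qquad z(t)-z(t')-(t-t')h\in E^0.$$

Hence $z$ is Lipschitz on $\overline{I_E}$ with constant $\|h\|/s(E^0,V)$.

These finitely many closed sets cover $[0,1]$. Every $t<1$ lies in one of them whose maximum exceeds $t$. Starting from $0$ and repeatedly jumping to such a maximum, we reach $1$ in finitely many jumps. Summing over the jumps proves the claim. □

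### 3.2 Estimating the gap

For polyhedral sets, define the *facial gap* $\sigma_F=\min\sigma(E_1^0,\dots,E_n^0)>0$, where $E_i$ ranges over the faces of $X_i$.

**Proposition 3.4**

(a) *Always $\inf_g\tau(g)\le\sigma$.*

(b) *If the $X_i$ are polyhedral, then $\tau(g)\ge\sigma_F$ for all $g$. In particular, $\inf_g\tau(g)=\sigma$ for affine sets.*

(c) *If $X$ is bounded and has nonempty interior, then for each $g$ there is $C<\infty$ with $\Delta_g(b)\le C\max\{\|b\|,\|b\|^{1/2}\}$ whenever $X(b)\neq\emptyset$. If moreover $g-P_Xg\in\operatorname{int}N_X(P_Xg)$, then $\tau(g)>0$.*

*Proof* (a) Take $b_i=g-P_{X_i}g$. Then $g\in X(b)$, so $\Delta_g(b)=\operatorname{dist}(g,X)$, while $\|b\|^2=\frac1n\sum_i\operatorname{dist}^2(g,X_i)$.

(b) Apply Lemma 3.3 with $Q=\mathcal X$, $V=\mathcal C$ and $h=b$. The faces of $\mathcal X$ are products of faces, and $s(\prod_iE_i^0,\mathcal C)^2=\sigma(E_1^0,\dots,E_n^0)$ by [16]; see [10, Prop. 3.4].

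(c) Let $X$ lie between the balls of radii $r_1\le r_2$ about a point $o$, and put $\beta=\max_i\|b_i\|\le\sqrt n\|b\|$. If $w\in X(b)$, convexity of each $X_i$ gives $(r_1w+\beta o)/(r_1+\beta)\in X$. This point is within $\beta r_2/r_1$ of $w$.

If $x\in X$ and $\beta\le r_1$, then similarly $x+\frac\beta{r_1}(o-x)\in X(b)$. If $\beta>r_1$, then $\operatorname{dist}(x,X(b))\le2r_2+\beta r_2/r_1$. So the Hausdorff distance is at most $3\beta r_2/r_1$, and both claims follow from Lemma 3.2. □

Proposition 5.6(b) gives $\tau(g)>0$ for smooth inequalities. Section 6.1 gives curved sets whose gap is bounded below independently of their curvature.

## 4 Approximate optimality and stability

Call $(x,y,p)$ a *residual triple* if $x\in\mathcal X$, $y\in\mathcal C^\perp$ and $p\in\partial G(x)+y$. Its normal vector is $v:=p-y-\nabla F(x)\in N_{\mathcal X}(x)$.

**Theorem 4.1 (Primal error bound)** *Let $r\ge0$ and $0<t\le\tau_\star(r)$. Every residual triple satisfies*

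$$\|x-x^\star\|\le2\sqrt\kappa\,r+4\sqrt{\kappa/t}\;|x|+2\|p\|/\mu.$$

*Proof* Put $b=\bar x-x\in\mathcal C^\perp$, so that $\bar x\in X(b)$ and $\|b\|\le|x|$. Let $w=P_{X(b)}g^\star$, $h=w-x^\star\in\mathcal C$ and $k=h-b$. Definition 3.1 gives $\|h\|\le r+|x|/\sqrt t$, hence

$$\|h\|\le\|k\|\le r+2|x|/\sqrt t.$$

Since $w-b\in\mathcal X$, we have $\langle v,\bar x-w\rangle\ge0$. Since $\bar x\in X(b)$, the projection inequality gives $\langle\nabla F(x^\star)+\mu h,\bar x-w\rangle\ge0$. Add these and use $y\perp\bar x-w$. With $z,D$ as in (2.1), and $\bar x-w=z-k=\bar z-h$, we obtain

$$\langle D,z\rangle\le\langle D,k\rangle+\langle p,\bar z-h\rangle+\mu\langle h,\bar z-h\rangle.$$

The last term is at most $\mu\|z\|^2/4$. Set $A=(\langle D,z\rangle/\mu)^{1/2}\ge\|z\|$, $\delta=\sqrt\kappa\|k\|$ and $\pi=\|p\|/\mu$. By (2.1),

$$\tfrac34A^2\le A\delta+\pi(A+\delta)\le A(\delta+\pi)+\tfrac14(\delta+\pi)^2.$$

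This forces $A\le2(\delta+\pi)$. □

It therefore suffices to make $|x|$ and $\|p\|$ small, whatever the distance from $y$ to an optimal multiplier. The next inequality does this.

**Theorem 4.2 (Energy inequality)** *Let $K,\delta_0>0$, $\alpha_j=2^{-j}\alpha_0>0$, $x^0\in\mathcal X$ and $y^0=0$. Suppose some $e^0\in\partial G(x^0)$ has $\|e^0\|\le\frac12\alpha_0\delta_0$. For $j\ge1$ let*

$$\Phi_j(x)=G(x)+\langle y^{j-1},x\rangle+\frac{\alpha_j}2\big(\|x-x^0\|^2+K^2|x|^2\big),$$

*and suppose that, with $\delta_j=\|x^j-x^{j-1}\|$,*

$$e^j\in\partial\Phi_j(x^j),\qquad\|e^j\|\le\tfrac12\alpha_j\delta_j,\qquad y^j=y^{j-1}+\alpha_jK^2Mx^j.\tag{4.1}$$

*Then $\mathcal E_j:=K^2|x^j|^2+\delta_j^2-\|x^j-x^0\|^2$ is nonincreasing in $j\ge0$.*

*Proof* Put $u^j=x^j-x^0$. For all $j\ge0$ we have $e^j-y^j-\alpha_ju^j\in\partial G(x^j)$. Apply monotonicity of $\partial G$ at the indices $j-1$ and $j$, and multiply by $2/\alpha_j$. With $\xi=x^j-x^{j-1}$, this gives

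$$2K^2\langle Mx^j,\xi\rangle\le2\langle2u^{j-1}-u^j,\xi\rangle+\frac2{\alpha_j}\langle e^j-e^{j-1},\xi\rangle.$$

The left side is at least $K^2(|x^j|^2-|x^{j-1}|^2)$. The first term on the right equals $\|u^j\|^2-\|u^{j-1}\|^2-3\delta_j^2$. The second is at most $\delta_j^2+2\delta_j\delta_{j-1}\le2\delta_j^2+\delta_{j-1}^2$. Rearranging gives $\mathcal E_j\le\mathcal E_{j-1}$. □

## 5 The algorithm and its complexity

### 5.1 Solving the subproblems

The relative error in (4.1) can be guaranteed by a fixed schedule, so the agents never evaluate a global norm.

**Lemma 5.1** *Let $\varphi$ be $\alpha$-strongly convex and $\Lambda$-smooth on $\mathcal H$, and let $a\in\mathcal H$. A schedule of $O(\sqrt{\Lambda/\alpha})$ evaluations of $\nabla\varphi$ and $P_{\mathcal X}$, depending only on $\alpha$ and $\Lambda$, produces $x\in\mathcal X$ for which some $e\in\partial(\varphi+\iota_{\mathcal X})(x)$ satisfies $\|e\|\le\frac\alpha2\|x-a\|$.*

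*Proof* Choose $T\ge1$ with $\Lambda<2^T\alpha\le2\Lambda$. Set $\varphi_0=\varphi$ and $a_0=a$. For $0\le m<T$, obtain $a_{m+1}$ by $\lceil120\sqrt{\Lambda/(2^m\alpha)}\rceil$ FISTA iterations on $\varphi_m$ from $a_m$, and put

$$\varphi_{m+1}=\varphi_m+2^{m-1}\alpha\|\cdot-a_{m+1}\|^2.$$

The iteration counts sum to $O(\sqrt{\Lambda/\alpha})$.

Let $\hat x_m$ minimize $\varphi_m$ on $\mathcal X$, and let $r_m=\|a_m-\hat x_m\|$. For $m<T$ the function $\varphi_m$ is $2^m\alpha$-strongly convex and $2\Lambda$-smooth, so (2.2) gives $\|a_{m+1}-\hat x_m\|\le r_m/40$. Adding $\varphi_m(\hat x_m)\le\varphi_m(\hat x_{m+1})$ to $\varphi_{m+1}(\hat x_{m+1})\le\varphi_{m+1}(\hat x_m)$ gives $r_{m+1}\le\|a_{m+1}-\hat x_m\|$. Thus $r_m\le40^{-m}r_0$ and $\|a_{m+1}-a_m\|\le2r_m$.

Finally, put $\Lambda'=2^{T+1}\alpha$ and $x=P_{\mathcal X}(a_T-\nabla\varphi_T(a_T)/\Lambda')$. Since $\varphi_T$ is convex and $\Lambda'$-smooth, the map $I-\nabla\varphi_T/\Lambda'$ is nonexpansive. Hence $\|x-a_T\|\le2r_T$, and the vector

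$$e'=\Lambda'(a_T-x)-\nabla\varphi_T(a_T)+\nabla\varphi_T(x)\in\partial(\varphi_T+\iota_{\mathcal X})(x)$$

has norm at most $2\Lambda'r_T\le\alpha r_0/5$. Also $\|x-a_m\|\le3\cdot40^{-m}r_0$. So $e=e'-\sum_{m=1}^T2^{m-1}\alpha(x-a_m)$ belongs to $\partial(\varphi+\iota_{\mathcal X})(x)$ and satisfies

$$\|e\|\le\big(\tfrac15+\tfrac3{38}\big)\alpha r_0\le\tfrac13\alpha r_0.$$

Strong convexity gives $r_0\le\|x-a\|+\|e\|/\alpha$, and the claim follows. □

### 5.2 Penalty sweeps

**Algorithm 1** (One sweep)

*Input:* a point $x^{\rm in}\in\mathcal H$, a radius $R$, a gap estimate $t\in(0,1]$, a gradient bound $\Gamma\ge\mu R$.

1. Set $K=40\sqrt{\kappa/t}$, $J=\lceil\log_2\frac{60\Gamma}{\mu R}\rceil$ and $\alpha_j=2^{J-j}\mu/30$.
2. Obtain $x^0$ by $\lceil3K\rceil$ FISTA iterations on $\frac12|\cdot|^2$ over $\mathcal X$, starting from $x^{\rm in}$. Set $y^0=0$.
3. For $j=1,\dots,J$:
   - obtain $x^j$ by applying Lemma 5.1 to the smooth part of $\Phi_j$, with $a=x^{j-1}$, $\alpha=\alpha_j$ and $\Lambda=3K^2\alpha_j$;
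   - set $y^j=y^{j-1}+\alpha_jK^2Mx^j$.

*Output:* $x^J$.

The value of $\Lambda$ is admissible because $L+\alpha_j(1+2K^2)\le\alpha_j(30\kappa+1+2K^2)\le3K^2\alpha_j$. Apart from multiplication by $M$, each operation is carried out by the agents separately.

**Theorem 5.2 (Complexity for arbitrary closed convex sets)** *Let the starting point be within distance $R_0$ of $x^\star$, and let $\Gamma\ge\|\nabla F(x^\star)\|+LR_0$. Put $R_s=2^{-s}R_0$ and suppose*

$$0<t_s\le\tau_\star\big(R_s/(50\sqrt\kappa)\big).$$

*Run Algorithm 1 with $(R,t)=(R_s,t_s)$ for $s=0,\dots,S-1$, feeding each output to the next sweep. The final output satisfies $x_i\in X_i$ and $\frac1n\sum_i\|x_i-x^\star\|^2\le R_S^2$. The number of steps is*

$$O\Big(\sum_{s<S}\sqrt{\frac\kappa{t_s}}\,\log\frac{2\Gamma}{\mu R_s}\Big).$$

*In particular, if $0<\hat\tau\le\tau_\star$ and $\varepsilon\le R_0/2$, then accuracy $\|x-x^\star\|\le\varepsilon$ costs*

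$$O\Big(\sqrt{\frac\kappa{\hat\tau}}\log\frac{R_0}\varepsilon\log\frac\Gamma{\mu\varepsilon}\Big)\ \text{local calls},\qquad O\Big(\sqrt{\frac{\kappa\chi}{\hat\tau}}\log\frac{R_0}\varepsilon\log\frac\Gamma{\mu\varepsilon}\Big)\ \text{rounds}.$$

*Proof* By Lemma 5.1 a sweep takes $O(KJ)$ steps. It remains to show that a sweep with $\|x^{\rm in}-x^\star\|\le R\le R_0$ returns a point within $R/2$ of $x^\star$.

The function $\frac12|\cdot|^2$ is $2$-smooth and vanishes at $x^\star$. So (2.2) gives $\|x^0-x^\star\|\le R$ and $K|x^0|\le R$. Moreover $\|\nabla F(x^0)\|\le\Gamma\le\frac12\alpha_0R$. Theorem 4.2 therefore applies with $e^0=\nabla F(x^0)$ and $\delta_0=R$, and $\mathcal E_0\le2R^2$. Consequently

$$K^2|x^J|^2+\delta_J^2\le U^2,\qquad U:=\big(\|x^J-x^0\|^2+2R^2\big)^{1/2}.$$

With $p=e^J-\alpha_J(x^J-x^0)$, the triple $(x^J,y^J,p)$ is a residual triple, and $\|p\|\le\frac32\alpha_JU=\mu U/20$.

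Put $Z=\|x^J-x^\star\|$. Then $U\le((Z+R)^2+2R^2)^{1/2}\le Z+\sqrt3R$, and Theorem 4.1 gives

$$Z\le\frac R{25}+\frac U{10}+\frac U{10}\le\frac R{25}+\frac{Z+\sqrt3R}5.$$

Hence $Z\le R/2$. □

The proof also gives $U\le\frac52R$, so a sweep ends with a residual triple satisfying

$$\|x-x^\star\|\le R/2,\qquad|x|\le\tfrac1{16}R\sqrt{t/\kappa},\qquad\|p\|\le\mu R/8.\tag{5.1}$$

**Corollary 5.3 (Hölder stability)** *Suppose that, for some $C\ge1$ and $\vartheta\in(0,1)$,*

$$\Delta_{g^\star}(b)\le C\max\{\|b\|,\|b\|^\vartheta\}\qquad\text{whenever }X(b)\ne\emptyset.\tag{5.2}$$

*Then accuracy $\varepsilon\le\frac12$ takes $O(\varepsilon^{1-1/\vartheta}\log\frac1\varepsilon)$ steps, with a constant depending only on $C,\vartheta,\kappa,R_0$ and $\Gamma/\mu$.*

*Proof* Condition (5.2) gives $\tau_\star(r)^{-1/2}\le C\max\{1,(C/r)^{1/\vartheta-1}\}$. Insert this in Theorem 5.2 and sum the geometric series. □

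**Remark 5.4 (Fewer gradients)** Let $\psi$ be convex and $\Lambda'$-smooth, and let $L\le L'\le\Lambda'$. Accelerated gradient sliding [11] minimizes $F+\psi$ on $\mathcal X$ to within $O(L'\|a-\hat x\|^2/k^2)$ using $k$ gradients of $F$ and $O(k\sqrt{\Lambda'/L'})$ projections and gradients of $\psi$. Use it in stage $m$ of Lemma 5.1, with $L'=\max\{L,2^m\alpha\}$ and $\Lambda'=2\Lambda$. That stage then needs $O(1+\sqrt{L/(2^m\alpha)})$ gradients of $F$. A whole sweep needs $O(\sqrt\kappa+J\log K)$, and the other counts are unchanged.

### 5.3 A linear final phase

Let $Y^\star=\{y\in\mathcal C^\perp:-y\in\partial G(x^\star)\}$. For a residual triple, with $z,D$ as in (2.1), put

$$\mathcal V=\langle D+v,z\rangle+\|p\|^2/\mu.$$

For every $y^\star\in Y^\star$, the normal cone inequalities at $x$ and $x^\star$ give

$$\mu\|z\|^2+\|p\|^2/\mu\ \le\ \mathcal V\ \le\ \langle p-y+y^\star,z\rangle+\|p\|^2/\mu.\tag{5.3}$$

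We say that the *local dual bound* holds with $\hat\sigma\in(0,1]$ and $\varrho\in(0,\infty]$ if $Y^\star\ne\emptyset$ and every residual triple with $\|z\|\le\varrho$ and $\|p\|\le\mu\varrho$ satisfies

$$\hat\sigma\operatorname{dist}^2(y,Y^\star)\le2L\mathcal V.\tag{5.4}$$

**Theorem 5.5** *Suppose the local dual bound holds, and let $0<\hat\tau\le\min\{\tau_\star,\hat\sigma\}$. With $R_s$ and $\Gamma$ as in Theorem 5.2, let $S\ge1$ satisfy $R_S\le\varrho$. Then accuracy $\varepsilon\le R_0/2$ is reached in*

$$O\Big(\sqrt{\kappa/\hat\tau}\;S\log\frac\Gamma{\mu R_S}+\sqrt{\kappa/\hat\sigma}\,\log\frac{R_0}\varepsilon\Big)\ \text{steps}.$$

*Proof* Run $S$ sweeps and call the final triple $(x^0,y^0,p^0)$. It satisfies (5.1) with $R=2R_S$, so (5.4) applies. By (5.3),

$$\mathcal V_0\le\tfrac5{64}\mu R^2+\operatorname{dist}(y^0,Y^\star)\,|x^0|\le\tfrac5{64}\mu R^2+\tfrac{\sqrt2}{16}R\sqrt{\mu\mathcal V_0}.$$

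Hence $\mathcal V_0\le\mu R^2/4=\mu R_S^2$.

Continue with the constant penalty $\beta=8L/\hat\sigma$. To obtain $x^j$, apply Lemma 5.1 to $F+\langle y^{j-1},\cdot\rangle+\frac\beta2|\cdot|^2$ with $a=x^{j-1}$ and $\alpha=\mu/4$. Then set $y^j=y^{j-1}+\beta Mx^j$. This takes $O(\sqrt{\kappa/\hat\sigma})$ steps and gives a residual triple with $\|p^j\|\le\frac\mu8(Z_j+Z_{j-1})$, where $Z_j=\|x^j-x^\star\|$.

Assume $\mathcal V_{j-1}\le\mu\varrho^2$. By (5.3), the bound (5.4) applies at index $j-1$. For $y^\star$ nearest to $y^{j-1}$,

$$-\langle y^j-y^\star,x^j-x^\star\rangle\le\|y^{j-1}-y^\star\|\,|x^j|-\beta|x^j|^2\le\frac{\|y^{j-1}-y^\star\|^2}{4\beta}\le\frac{\mathcal V_{j-1}}{16}.$$

Now (5.3) yields

$$\mathcal V_j\le\tfrac1{16}\mathcal V_{j-1}+\tfrac7{32}\mu Z_j^2+\tfrac3{32}\mu Z_{j-1}^2\le\tfrac5{32}\mathcal V_{j-1}+\tfrac7{32}\mathcal V_j.$$

Thus $\mathcal V_j\le\mathcal V_{j-1}/5$, and by induction $Z_j\le2^{-j}R_S$. □

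When the tangent cones of the $X_i$ at $x^\star$ are polyhedral, let $\sigma_T$ denote their facial gap.

**Proposition 5.6**

(a) (Polyhedra.) *Let the $X_i$ be polyhedral. Let $r_0$ be the least distance from $x^\star$ to a face of some $X_i$ that does not contain $x^\star$, with $r_0=\infty$ if there is none. The local dual bound holds with $\hat\sigma=\sigma_T\ge\sigma_F$ and $\varrho=r_0/(2\sqrt n)$.*

(b) (Smooth inequalities.) *Let $X_i=\{x:c_{il}(x)\le0\ \forall l\}$, with finitely many convex, $\ell_{il}$-smooth functions $c_{il}$ that are all negative at a common point. Let $\Xi$ strictly exceed the maximum of $\sum_l\lambda_{il}\ell_{il}$ over all $i$ and all KKT multipliers $\lambda$ for the objective $\sum_if_i$. The local dual bound holds with $\hat\sigma=\sigma_TL/(L+2\Xi)$ and some $\varrho>0$. If $X$ is bounded, then also $\tau(g)>0$ for every $g$.*

*Proof* In both cases $Y^\star\ne\emptyset$ by the KKT theorem. Let $Q=\nabla F(x^\star)+N_{\mathcal X}(x^\star)$, so that $Q\cap\mathcal C^\perp=-Y^\star$. For a residual triple and any $v'\in N_{\mathcal X}(x^\star)$, we have $-y\in(Q+h)\cap\mathcal C^\perp$ with $h=D+v-v'-p$. The direction spaces of the faces of $Q$ are the orthogonal complements of those of the faces of the tangent cone of $\mathcal X$. Lemma 3.3 with $g=-y$, together with $s(U^\perp,V^\perp)=s(U,V)$, gives

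$$\sigma_T\operatorname{dist}^2(y,Y^\star)\le\|D+v-v'-p\|^2.\tag{5.5}$$

(a) Each $x_i$ is within $r_0/2$ of $x^\star$, so the smallest face containing $x_i$ contains $x^\star$. Hence we may take $v'=v$, and (5.4) follows from (5.5) and (2.1).

(b) Write $v_i=\sum_l\lambda_{il}\nabla c_{il}(x_i)$, with $\lambda_{il}\ge0$ supported on the constraints active at $x_i$. For small $\varrho$ these constraints are active at $x^\star$ too.

Pair the identity $\frac1n\sum_i(\nabla f_i(x_i)+v_i)=\bar p$ with the direction from $x^\star$ to the Slater point. This shows that $\lambda$ stays bounded as $(x,p)\to(x^\star,0)$. Its accumulation points are KKT multipliers. So, for small $\varrho$, each function $c_i=\sum_l\lambda_{il}c_{il}$ is convex and $\Xi$-smooth, and it vanishes at both $x_i$ and $x^\star$.

Take $v_i'=\nabla c_i(x^\star)$. The inequality

$$c_i(x^\star)\ge c_i(x_i)+\langle v_i,x^\star-x_i\rangle+\|v_i-v_i'\|^2/(2\Xi)$$

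gives $\|v-v'\|^2\le2\Xi\langle v,z\rangle$. By (2.1) and Cauchy–Schwarz, $\|D+v-v'\|^2\le(L+2\Xi)\langle D+v,z\rangle$. Then (5.5) gives (5.4).

For the last claim, apply what we have just proved to $f_i=\frac12\|\cdot-g\|^2$. For small $b$, Slater's condition persists, and $w=P_{X(b)}g$ is close to $P_Xg$ by Proposition 3.4(c). The KKT conditions at $w$ give a residual triple with $x=w-b$ and $p=-\bar b$. By (5.3) and (5.4), $\mathcal V\le C\|b\|\sqrt{\mathcal V}$ for some $C$ independent of $b$. Hence $\Delta_g(b)\le(C+1)\|b\|$. For $\|b\|$ bounded away from zero, use Proposition 3.4(c). □

**Remark 5.7 (Consistency with the affine case)** For affine sets we may take $\hat\tau=\hat\sigma=\sigma$, $\varrho=\infty$ and $S=1$. Theorem 5.5 then gives $O(\sqrt{\kappa/\sigma}\log\frac\Gamma{\mu\varepsilon})$ local calls and $O(\sqrt{\kappa\chi/\sigma}\log\frac\Gamma{\mu\varepsilon})$ rounds. These are the rates of [10, Thm. 6.2], obtained without exact local minimization.

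More generally, after an initial cost independent of $\varepsilon$, each halving of the error takes $O(\sqrt{\kappa\chi/\sigma_T})$ rounds for polyhedra. In case (b), with $X$ bounded, it takes $O(\sqrt{(\kappa+\Xi/\mu)\chi/\sigma_T})$ rounds. Neither strict complementarity nor uniqueness of multipliers is used.

## 6 Lower bounds

In a *span method*, each agent has a memory, a linear subspace of $\mathbb R^d$ that is initially $\{0\}$. In one local call, each agent $i$ chooses $z$ in its memory and adjoins one of

$$\nabla f_i(z),\qquad P_{X_i}z,\qquad\mathcal O_i(z)=\arg\min_{x\in X_i}\{f_i(x)+\langle z,x\rangle\}.$$

In one round, each agent adjoins the memories of its neighbours. Outputs are taken from the memories. The class contains our method, started at $0$, and the method of [10].

### 6.1 The second logarithm is necessary

**Theorem 6.1** *There are absolute constants $c,C>0$ with the following property. For every $\eta\in(0,\frac18]$ and $0<\varepsilon\le\eta^C$ there is an instance with*

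$$n=2,\qquad\mu=L=1,\qquad\|x^\star\|\le1,\qquad\|\nabla F(x^\star)\|\le2,\qquad\tau_\star\ge c\eta^2,$$

*on which no memory of a span method contains a point within $\varepsilon$ of $x^\star$ before*

$$\frac{c\,\log^2(1/\varepsilon)}{\eta\,\log(1/\eta)}$$

*local calls, whatever the number of rounds.*

On these instances Theorem 5.2 uses $O(\eta^{-1}\log^2\frac1\varepsilon)$ calls. The construction places copies of an ill-conditioned problem at many scales of curvature. One projection can make substantial progress on only a bounded number of scales.

*Proof* **Construction.** Put

$$\ell=\Big\lfloor\frac{\log(1/\varepsilon)}{8\log(1/\eta)}\Big\rfloor,\qquad m=\Big\lceil\frac{\log^2(1/\varepsilon)}\eta\Big\rceil,\qquad\zeta(u)=\frac u{1+u^2/m^2},\qquad\mathcal U=\tfrac1{40m}\mathbb Z\cap[-m,m].$$

For $C\ge8$ we have $1\le\ell\le m$ and $m\ge1/\eta$. Consider the matrices

$$A_\pm(\zeta)=\frac1{2\eta}\begin{pmatrix}(\zeta+1)^2+\eta^2&\pm(\zeta^2-1+\eta^2)\\\pm(\zeta^2-1+\eta^2)&(\zeta-1)^2+\eta^2\end{pmatrix}.$$

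They have determinant $1$ and trace $(\zeta^2+1+\eta^2)/\eta$, so they are positive definite for real $\zeta$.

Let $\mathbb E$ consist of one copy of $\mathbb R^2$ for each $(j,u)\in\{1,\dots,\ell\}\times\mathcal U$. Let $H_1,H_2$ be block diagonal on $\mathbb E$, with blocks $h_jA_+(\zeta(u))$ and $h_jA_-(\zeta(u))$ respectively, where $h_j=\eta^{-2j}$. Since $|\zeta(u)|\le m/2$, we have $\|H_i\|\le\bar H:=m^2\eta^{-2\ell-1}$.

Each block of $H=H_1+H_2$ is diagonal with condition number at most $(3/\eta)^2$. For $\lambda_1,\lambda_2\in[\frac12,\frac32]$ we have $(I+\lambda_1H_1+\lambda_2H_2)^{-1}\preceq2H^{-1}$ and $\lambda_iH_i\preceq\frac32H$. Conjugating each block by $H^{1/2}$ gives

$$\|(I+\lambda_1H_1+\lambda_2H_2)^{-1}\lambda_iH_i\|\le9/\eta.\tag{6.1}$$

Let $o_2=0$, and let $o_1\in\mathbb E$ have every block equal to $(\nu,0)$, where $\nu>0$ is fixed by $\|o_1\|=\eta^2/(1000\bar H)$. Put

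$$\xi^\star=(I+H)^{-1}H_1o_1,\qquad w_i^\star=H_i(\xi^\star-o_i).$$

Then $\xi^\star+w_1^\star+w_2^\star=0$. By (6.1), $\|\xi^\star-o_i\|\le\eta/(100\bar H)$ and $\|w_i^\star\|\le\eta/100$.

Define subsets of $\mathbb E\times\mathbb R^2$ by

$$X_i=\{(\xi,s):s_i\ge\phi_i(\xi)\},\qquad\phi_i(\xi)=\max_{\|w\|\le1}\big\{\langle w,\xi-o_i\rangle-\tfrac12\langle w,H_i^{-1}w\rangle\big\}.$$

Each $\phi_i$ is convex, differentiable and $1$-Lipschitz, with $\phi_i(o_i)=0$. Its gradient $w=\nabla\phi_i(\xi)$ is the vector of the unit ball characterized by

$$(H_i^{-1}+tI)w=\xi-o_i,\qquad t\ge0,\qquad t(1-\|w\|)=0.\tag{6.2}$$

In particular $\nabla\phi_i(\xi^\star)=w_i^\star$. Let $s_i^\star=\phi_i(\xi^\star)$, $g=(0,s_1^\star-1,s_2^\star-1)$ and $f_1=f_2=\frac12\|\cdot-g\|^2$. The KKT conditions hold at $x^\star=(\xi^\star,s^\star)$ with both multipliers equal to $1$. Hence $g^\star=g$, and the two norm bounds in the statement hold.

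**The stability gap.** Let $\delta=\max_i\|b_i\|\le\sqrt2\|b\|$. Then

$$X_i+b_i=\{(\xi,s):s_i\ge\phi_i(\xi-a_i)+\beta_i\},\qquad\|a_i\|,|\beta_i|\le\delta.$$

So $X(b)$ is within Hausdorff distance $3\delta$ of $X$, and Lemma 3.2 gives $\Delta_g(b)^2\le3\delta(4+3\delta)$. For $\delta\ge10^{-2}$ this is $O(\delta^2)$.

For $\delta<10^{-2}$ it gives $\Delta_g(b)<\frac12$. Write $P_{X(b)}g=(\xi^\star+z,s)$. The multipliers are $\lambda_i=1+s_i-s_i^\star\in[\frac12,\frac32]$. Both constraints are therefore active, and $|\lambda_i-1|\le\|z\|+2\delta$.

Let $w_i=\nabla\phi_i(\xi^\star+z-a_i)$, with parameter $t_i$ in (6.2), and let $\omega_i=w_i-w_i^\star$. Subtracting the two KKT systems gives

$$H_i^{-1}\omega_i=z-a_i-t_iw_i,\qquad z+\sum_i\lambda_i\omega_i=\rho:=-\sum_i(\lambda_i-1)w_i^\star.\tag{6.3}$$

Here $\|\rho\|\le\min\{1,\frac\eta{50}(\|z\|+2\delta)\}$.

Pair the first equation with $\omega_i$. Since $\|\omega_i\|\le2$ and $t_i\langle w_i,\omega_i\rangle\ge t_i/2$, we get $t_i/2\le\langle\omega_i,z\rangle+2\delta$. Multiplying by $\lambda_i$ and summing,

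$$\tfrac14(t_1+t_2)\le\langle\rho-z,z\rangle+6\delta\le\tfrac14\|\rho\|+6\delta.$$

Eliminating the $\omega_i$ from (6.3) and using (6.1),

$$\|z\|\le\|\rho\|+\frac9\eta(2\delta+t_1+t_2)\le\frac{\|z\|+2\delta}5+\frac{234\,\delta}\eta.$$

Thus $\Delta_g(b)=O(\delta/\eta)$ in all cases, which proves $\tau_\star\ge c\eta^2$.

**Reachable points.** We have $\nabla f_i(x)=x-g$ and $\mathcal O_i(x)=P_{X_i}(g-x)$, and $g$ has zero $\mathbb E$-component. So only projections enlarge the span of the $\mathbb E$-components.

Projecting $(\xi,s)\notin X_i$ onto $X_i$ gives $\xi'=\xi-\lambda\nabla\phi_i(\xi')$ for some $\lambda>0$. By (6.2), $\xi'$ is a linear combination of $\xi$, $o_i$ and $(I+\theta H_i)^{-1}(\xi-o_i)$, where $\theta=t+\lambda>0$. On scale $j$, the entries of this inverse are polynomials in $\zeta$ of degree at most $2$ divided by $\zeta^2+y_j^2$, where

$$y_j^2=1+\eta^2+\eta\big(\theta h_j+(\theta h_j)^{-1}\big),\qquad y_j>0.$$

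Write $\theta=\eta^{2j_0}$ with $j_0$ real. Then $y_j\ge\max\{1,\eta^{1/2-|j-j_0|}\}$, so

$$\sum\nolimits_j1/y_j\le2\big(1+\sqrt\eta/(1-\eta)\big)\le3.$$

Suppose the two agents have made $N$ such projections in total. We may assume $N<m$, since otherwise the conclusion holds. Some scale $j$ satisfies $\sum_{l\le N}1/y_{jl}\le3N/\ell$, where $y_{jl}$ belongs to the $l$th projection. Fix this scale. By induction on $N$, the second entries of the blocks $(j,u)$ of any reachable point are the values at $\zeta=\zeta(u)$ of a real rational function

$$\psi(\zeta)=\frac{P(\zeta)}{\prod_{l\le N}(\zeta^2+y_{jl}^2)},\qquad\deg P\le2N.$$

The corresponding entries of $\xi^\star$ are the values of

$$\psi^\star(\zeta)=\frac\nu2\,\frac{\zeta^2-1+\eta^2}{(\zeta-1)^2+\eta_j^2},\qquad\eta_j:=(\eta^2+\eta/h_j)^{1/2}\in[\eta,\tfrac32\eta].$$

**The maximum principle.** Put

$$r(\zeta)=\tfrac2\nu\big((\zeta-1)^2+\eta_j^2\big)\big(\psi^\star(\zeta)-\psi(\zeta)\big),\qquad\zeta_0=1+\mathrm i\eta_j.$$

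Then $|r(\zeta_0)|=|\zeta_0^2-1+\eta^2|\ge2\eta$. The poles of $r$ are among the $\pm\mathrm iy_{jl}$, together with at most a double pole at infinity.

The map $u\mapsto\zeta(u)$ takes the upper half-plane conformally onto the complement of $[-\frac m2,\frac m2]$ in the Riemann sphere, and $1/\zeta(\mathrm it)=-\mathrm i(1/t-t/m^2)$. Hence $\tilde r(u)=r(\zeta(u))$ is finite at infinity, and its poles in the upper half-plane are at most $2N+2\le2m$ points $\mathrm it_k$, counted with multiplicity. Each pair $\pm\mathrm iy$ contributes one pole with $1/t\le1/y+1/m$, and all other poles have $t\ge m$. Therefore

$$t_k\ge\tfrac12,\qquad\sum\nolimits_k1/t_k\le3N/\ell+2.$$

Let $B=\sup_{\mathbb R}|\tilde r|=\max_{[-m,m]}|\tilde r|$. The maximum principle gives

$$|\tilde r(u)|\le B\prod_k\Big|\frac{u+\mathrm it_k}{u-\mathrm it_k}\Big|\qquad(\operatorname{Im}u\ge0).\tag{6.4}$$

The map $u\mapsto\zeta_0(1+u^2/m^2)$ is a contraction of the disc $|u-\zeta_0|\le\eta/2$ into itself. Its fixed point $u_0$ satisfies $\zeta(u_0)=\zeta_0$ and $0<\operatorname{Im}u_0\le2\eta<\operatorname{Re}u_0$. So $|u_0-\mathrm it|\ge t/\sqrt2$ for $t>0$, and

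$$\log\Big|\frac{u_0+\mathrm it}{u_0-\mathrm it}\Big|\le\frac{2t\operatorname{Im}u_0}{|u_0-\mathrm it|^2}\le\frac{8\eta}t.$$

By (6.4), $B\ge2\eta\exp(-24\eta N/\ell-2)$.

Next, (6.4) and conjugation symmetry give $|\tilde r|\le2B$ on the strip $|\operatorname{Im}u|\le\frac1{20m}$. Cauchy's estimate gives $|\tilde r'|\le40mB$ on $\mathbb R$, so $|\tilde r|\ge B/2$ at some point of $\mathcal U$. At that point $|\psi^\star-\psi|\ge\nu B/(4m^2)$.

Since $\nu\ge\|o_1\|/(9m\sqrt\ell)$, every reachable point is at distance at least

$$c'\,\eta^{2\ell}\,\eta^4m^{-6}\,e^{-24\eta N/\ell}$$

from $x^\star$, with $c'>0$ absolute. We have $\eta^{2\ell}\ge\varepsilon^{1/4}$, and $c'\eta^4m^{-6}\ge\varepsilon^{1/4}$ once $C$ is large enough. Accuracy $\varepsilon$ therefore requires $N\ge\ell\log(1/\varepsilon)/(48\eta)$. Each local call contributes at most two projections, and the theorem follows. □

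**Corollary 6.2 (The constraint gap does not suffice)** *For all small $\varepsilon$ there are instances with $\mu=L=\chi=1$, $\|x^\star\|\le1$, $\|\nabla F(x^\star)\|\le2$, $\sigma\ge\frac14$ and $\sigma_T\ge\frac13$ on which span methods need $\Omega(\varepsilon^{-1/C})$ local calls.*

*Proof* Take $\eta=\varepsilon^{1/C}$ in Theorem 6.1. Any point $x=(\xi,s)$ becomes feasible when each $s_i$ is raised by $(\phi_i(\xi)-s_i)_+\le\sqrt2\operatorname{dist}(x,X_i)$. This gives $\sigma\ge\frac14$. The tangent cones are half-spaces whose normals $(w_i^\star,-e_i)$ have cosine at most $10^{-4}$ in absolute value. This gives $\sigma_T\ge\frac13$. □

### 6.2 The polynomial factors are necessary

**Theorem 6.3** *Let $\kappa\ge2$ and $0<\varepsilon\le10^{-2}$, and let $n_0,q$ be positive integers. There is an affine instance with $\chi=\Theta(n_0^2)$ and $\tau_\star\ge\sigma=\Theta(q^{-2})$ on which span methods need $\Omega(\sqrt{\kappa\chi/\sigma}\log\frac1\varepsilon)$ rounds and $\Omega(\sqrt{\kappa/\sigma}\log\frac1\varepsilon)$ local calls to come within $\varepsilon\|x^\star\|$ of $x^\star$.*

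*Proof* Take a path of $3n_0$ agents, with its Laplacian as gossip matrix. Index the coordinates lexicographically by $(j,k)$, where $1\le j\le m$ and $1\le k\le3q$.

The first $n_0$ agents impose $x_{j,k}=x_{j,k+1}$ for all $j$ and all odd $k<3q$. The last $n_0$ do so for even $k$, and the others are unconstrained. Then $\frac1n\sum_i\operatorname{dist}^2(x,X_i)=\frac16\sum_{j,k}(x_{j,k}-x_{j,k+1})^2$, so $\sigma=\frac23\sin^2\frac\pi{6q}$.

With the constants $x_{0,k}=1$ and $x_{m+1,k}=0$, give every agent the objective

$$f(x)=\frac\mu2\|x\|^2+\frac{L-\mu}4\sum_{j=0}^m\sum_{k=1}^q(x_{j,2q+k}-x_{j+1,k})^2.$$

It is $L$-smooth because the squared differences involve disjoint coordinates. On $X$ the optimality conditions form a three-term recurrence, with solution

$$x^\star_{j,k}=\frac{\sinh((m+1-j)\theta)}{\sinh((m+1)\theta)},\qquad\cosh\theta=1+\frac3{\kappa-1},\qquad0<\theta\le\sqrt{12/\kappa}.$$

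Put $T=\lfloor\theta^{-1}\log\frac1{4\varepsilon}\rfloor\ge1$. For large $m$, the part of $x^\star$ with $j>T$ has norm at least $\frac12e^{-T\theta}\|x^\star\|\ge2\varepsilon\|x^\star\|$.

For $q\le k\le2q$, let $E_{j,k}$ be the space of vectors that vanish after coordinate $(j,k)$. The reflection in $E_{j,k}$ preserves $f$. It also preserves $X_i$, unless agent $i$ imposes $x_{j,k}=x_{j,k+1}$. The oracles of all other agents therefore map $E_{j,k}$ into itself.

Thus vectors outside $E_{j,k}$ originate in one end group. For $k<2q$, the opposite end group must receive such a vector, and then make a local call, before any memory leaves $E_{j,k+1}$. This takes at least $n_0$ rounds. Leaving $E_{T,2q}$ therefore takes at least $Tqn_0$ rounds and $Tq$ local calls. □

**Corollary 6.4** *For every $\vartheta\in(0,1)$ and $0<\varepsilon\le10^{-2}$ there is an instance with $n=3$, $\mu=1$, $L=2$, $\|x^\star\|\le1$ and $\|\nabla F(x^\star)\|=O(1)$ that satisfies (5.2) with an absolute constant, and on which span methods need $\Omega(\varepsilon^{1-1/\vartheta})$ rounds and local calls to reach accuracy $\varepsilon$.*

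*Proof* Use Theorem 6.3 with $n_0=1$, $q=\lceil\varepsilon^{1-1/\vartheta}\rceil$ and relative accuracy $10^{-2}$. There $\|\nabla f(0)\|$ and $\|x^\star\|$ are both of order $\sqrt q$. Rescale the constants $x_{0,k}$ so that $\|x^\star\|=100\varepsilon$. Give the middle agent the ball of radius $200\varepsilon$ about $0$. This changes neither the solution nor the reflection argument, so $\Omega(q)$ rounds and calls are needed.

If $\|b\|\le\sqrt\sigma\,\varepsilon$, the translated ball contains the projection of $g^\star$ onto the translated affine constraints. In that case $\Delta_{g^\star}(b)\le\|b\|/\sqrt\sigma$. For all $b$, the ball gives $\Delta_{g^\star}(b)\le300\varepsilon+\sqrt3\|b\|$. Since $\sqrt\sigma\,\varepsilon=\Theta(\varepsilon^{1/\vartheta})$, these two bounds imply (5.2). □

## 7 Concluding remarks

For affine sets, feasibility and optimality have the same worst-case sensitivity to translations, and the constraint gap describes both. For general convex sets they differ, and the sensitivity of optimality controls the cost of (P). Lipschitz stability gives a squared logarithm in the accuracy, and Hölder stability gives a power. In both cases the dependence on the size of the gradients is only logarithmic.

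Three questions remain open. First, the bounds of Theorems 5.2 and 6.1 differ by a factor $\log\frac1{\tau_\star}$, and our lower bounds apply only to span methods. Second, we have shown the second logarithm to be necessary for local calls, but not for rounds, and not in product with $\sqrt\kappa$. Third, like the method of [10], ours needs an underestimate of the gap, and it also needs the bounds $R_0$ and $\Gamma$. We do not give a decentralized procedure for certifying these quantities.
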